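\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\Pp}{\mathcal P^{(p)}}
\newcommand{\Pabs}{\mathcal P^{(p)}_{\mathrm{abs}}}
\newcommand{\A}{\mathcal A}
\newcommand{\Aabs}{\mathcal A_{\mathrm{abs}}}
\newcommand{\Amin}{\mathcal A_{\min}}
\newcommand{\M}{\mathcal M}
\newcommand{\Mabs}{\mathcal M_{\mathrm{abs}}}
\newcommand{\m}{\mathfrak m}
\newcommand{\loss}{\mathcal L}
\newcommand{\rf}{\nu_{\mathrm{ref}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A short convergence proof for penalized flow estimators\\ in stochastic multiscale models}
\author{Claude}
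\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective drift of a slow--fast stochastic system is an average over the unknown equilibrium law of the fast variables. Saha and Ganguly estimate it by optimizing a moment-penalized likelihood over neural pushforward measures. Their main theorem says that the estimator approaches the set of maximum likelihood estimators (MLEs) as the network grows and the penalty vanishes. We give a proof that consists of one comparison inequality and one subsequence. It yields a stronger conclusion: convergence holds at the endpoint Wasserstein exponent, and the limits are MLEs of least moment. The statement needs one correction. The MLE set must admit singular measures, as it implicitly does in the original proof. If it is restricted to absolutely continuous measures, as in the printed definition, the theorem is false. We give a counterexample, and we prove the printed version, with a rate, under a nondegeneracy condition that includes real-analytic kernels.
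\end{abstract}

\section{Introduction}

When a stochastic system has two well-separated time scales, its slow variables approximately solve a closed stochastic differential equation (SDE) with averaged coefficients \cite{PavStu08}. If only the slow variables are recorded, the measure in this average becomes an infinite-dimensional statistical parameter. Saha and Ganguly \cite{SaGa26} model it as the image of a reference law under a neural network, which they fit by maximum likelihood with a $p$-th moment penalty. The justification for the method is their Theorem~3.4, which says that the fitted measure and drift approach the nonparametric MLE set.

Their proof, the only one we know, passes through an intermediate problem: the penalized likelihood over all measures. One compactness argument takes the network estimators to solutions of that problem, and a second takes those solutions to the MLE set. Each needs its own moment bound, and the two are joined by continuity statements for several ranges of Wasserstein exponents. The intermediate problem can be dropped. Comparing the estimator directly with an MLE controls its likelihood and its moment at once, with a bound that does not depend on the penalty.

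\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We give a short proof of the convergence theorem, in a stronger form (Theorem~\ref{thm:main}). Beyond elementary integration theory, it uses only the theorems of Prokhorov and Skorokhod. No result of \cite{SaGa26} is used.
\item We verify the required approximation property of networks directly, without an optimal transport map or a universal approximation theorem (Lemma~\ref{lem:net}).
\item We show that both conclusions of the theorem can fail if MLEs are required to have densities (Section~\ref{sec:example}), and we give conditions under which they survive that requirement (Proposition~\ref{prop:abs}).
\end{itemize}

\section{Problem setup}

The slow variable lives in $\R^d$ and the fast variable in $\R^{d'}$. As in the inference problem of \cite{SaGa26}, the model for the data is the averaged equation
\[
dX(t)=\bar b_{\pi_0}(X(t))\,dt+\sigma(X(t))\,dW(t),
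\qquad
\bar b_\rho(x)=\int b(x,y)\,\rho(dy).
\]
The kernel $b$ and the invertible matrix $\sigma(x)$ are known, and the law $\pi_0$ is not. The observations $x_0,\dots,x_{M_0}$ are taken at time spacing $\Delta$ and are fixed throughout.

Fix $p>1$ and put $\m_p(\rho)=\int\|y\|^p\rho(dy)$. Let $\Pp$ be the set of probability measures on $\R^{d'}$ with $\m_p<\infty$, and let $\Pabs$ consist of its absolutely continuous members. We write $\W_r$ for the Wasserstein distance of order $r$ and $\|f\|_K=\sup_{x\in K}\|f(x)\|$. The distance to a set is the infimum of the distances to its members.

\medskip
\noindent\textbf{Goal:} We want to show that a penalized network fit is close to some measure of maximal likelihood, both as a measure and through its drift. For compact $K\subset\R^d$, we track the two errors together by
\[
D_K(\mu,\rho)=\W_p(\mu,\rho)+\|\bar b_\mu-\bar b_\rho\|_K .
\]

\section{Methodology}

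\subsection{Inference setup}

The negative Euler--Maruyama log-likelihood of the drift $\bar b_\rho$ is, up to an additive constant,
\begin{equation}\label{eq:F}
F(\rho)=\frac1{2\Delta}\sum_{m=0}^{M_0-1}
\bigl\|\sigma(x_m)^{-1}\bigl(x_{m+1}-x_m-\Delta\,\bar b_\rho(x_m)\bigr)\bigr\|^2-c_0 .
\end{equation}
We choose $c_0$ so that $\inf_{\Pp}F=0$. The MLEs and their drifts form the sets
\[
\A=\{\rho\in\Pp:F(\rho)=0\},\qquad \M=\{\bar b_\rho:\rho\in\A\}.
\]
We also put
\[
\m_*=\inf_{\rho\in\A}\m_p(\rho),\qquad \Amin=\{\rho\in\A:\m_p(\rho)=\m_*\}.
\]

\noindent\textbf{A note about the MLE set:} The definition printed in \cite{SaGa26} minimizes $F$ over $\Pabs$. That class is $\W_p$-dense in $\Pp$, by convolution with a narrow Gaussian. Under the assumptions below, $F$ is $\W_p$-continuous (Lemma~\ref{lem:cont}). The two infima therefore agree, and the printed sets are
\[
\Aabs=\A\cap\Pabs,\qquad \Mabs=\{\bar b_\rho:\rho\in\Aabs\}.
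\]
The proof in \cite{SaGa26}, however, places a weak limit $\tilde\rho_*$ in the MLE set on the sole ground that its likelihood is maximal. This step is valid for $\A$, but not for $\Aabs$, since a weak limit need not have a density. So the theorem established there concerns $\A$ and $\M$. Section~\ref{sec:example} shows that no argument can give it for $\Aabs$ and $\Mabs$ in general.

\subsection{Estimation procedure}

Let $\rf$ be an absolutely continuous reference law on $\R^{d'}$. Let $\mathcal P_n$ be the set of pushforwards $f_\#\rf$ by networks $f$ of complexity $n$. We discard those with infinite $p$-th moment, since their penalty is infinite.

\begin{assumption}\label{ass}
The kernel, the data and the networks satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item There are a locally bounded $C_b:\R^d\to[0,\infty)$ and an exponent $0\le q_0<p-1$ with
\[
\|b(x,y)-b(x,y')\|\le C_b(x)\,(1+\|y\|^{q_0}+\|y'\|^{q_0})\,\|y-y'\| .
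\]
\item An MLE exists, that is, $\A\ne\emptyset$.
\item $\W_p(\rho,\mathcal P_n)\to0$ as $n\to\infty$ for every $\rho\in\Pabs$, and hence by density for every $\rho\in\Pp$.
\end{enumerate}
\end{assumption}

Nothing here is added to the setting of \cite{SaGa26}. Condition (i) is the stated hypothesis. Condition (ii) is implicit there, since otherwise the distances in the theorem are infinite. Condition (iii) is the property by which the architectures are chosen there, in Lemma~3.3. Our theorem applies to every architecture with this property, and the next lemma shows that ordinary networks have it.

\begin{lemma}[Approximation by neural pushforwards]\label{lem:net}
Let $\phi$ be an activation function. Suppose that some finite linear combination $\psi$ of constants and functions $t\mapsto\phi(at+c)$ is bounded, with $\psi(-\infty)=0$ and $\psi(+\infty)=1$. Then networks with one hidden layer of width at most $n$ satisfy Assumption~\ref{ass}(iii).
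\end{lemma}

This covers the logistic function and $\tanh$. It also covers ReLU and softplus, with $\psi(t)=\phi(t)-\phi(t-1)$. The proof, given in the appendix, follows the reduction to discrete measures used by Yang, Li and Wang \cite{YaLiWa22}. Rescaling a sigmoid into a step is a device familiar from Cybenko \cite{Cyb89}.

\medskip
\noindent\emph{The estimator:} For $\lambda>0$ let $\loss_\lambda=F+\lambda\m_p$, and let $q_{n,\lambda}$ minimize $\loss_\lambda$ over $\mathcal P_n$. The drift estimator is $\bar b_{q_{n,\lambda}}$. Exact minimizers need not exist, and we use only that $q_{n,\lambda}\in\mathcal P_n$ satisfies
\begin{equation}\label{eq:est}
\loss_\lambda(q_{n,\lambda})-\inf_{\mathcal P_n}\loss_\lambda\longrightarrow0
\quad\text{as }n\to\infty,\text{ for each }\lambda>0 .
\end{equation}

\begin{theorem}[Convergence to the MLEs of least moment]\label{thm:main}
Under Assumption~\ref{ass}, the set $\Amin$ is nonempty, and for every compact $K\subset\R^d$,
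\begin{equation}\label{eq:main}
\lim_{\lambda\to0}\limsup_{n\to\infty}D_K(q_{n,\lambda},\Amin)=0 .
\end{equation}
In particular, for every $1\le p'\le p$,
\begin{equation}\label{eq:SG}
\lim_{\lambda\to0}\limsup_{n\to\infty}\W_{p'}(q_{n,\lambda},\A)=0,
\qquad
\lim_{\lambda\to0}\limsup_{n\to\infty}\|\bar b_{q_{n,\lambda}}-\M\|_K=0 .
\end{equation}
\end{theorem}

The conclusions of \cite[Theorem~3.4]{SaGa26} are \eqref{eq:SG} for $p'<p$. The proof is in Appendix~\ref{app:main}. Its one estimate is
\begin{equation}\label{eq:key}
\limsup_{n\to\infty}\Bigl(\frac{F(q_{n,\lambda})}{\lambda}+\m_p(q_{n,\lambda})\Bigr)\le\m_*
\qquad\text{for every }\lambda>0 .
\end{equation}
Both terms on the left are nonnegative. The second gives tightness, and the first forces every limit point, as $\lambda\to0$, to be an MLE.

Comparing with a solution of least penalty and then extracting a subsequence is the classical way to prove convergence of Tikhonov regularization \cite{EKN89,SeVo89}, and we claim no novelty for that scheme. The closest versions are those for discretized problems in Banach spaces, by P\"oschl, Resmerita and Scherzer \cite{PRS10} and by Antholzer and Haltmeier \cite[Theorem~2.5]{AnHa20}. We carry out the argument for measures and do not invoke those results.

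\subsection{Absolutely continuous maximizers}

By the \emph{printed version} we mean \eqref{eq:SG}, for all $1\le p'<p$ and all compact $K$, with $\Aabs$ and $\Mabs$ in place of $\A$ and $\M$. The following complement is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Recovering the printed version]\label{prop:abs}
Let Assumption~\ref{ass} hold, and let $\Aabs\neq\emptyset$.
\begin{enumerate}[label=(\alph*)]
\item The printed version holds if $\W_{p'}(\rho,\Aabs)=0$ for all $\rho\in\Amin$ and $1\le p'<p$. When $\Amin$ is a single point, this condition is also necessary.
\item Suppose that each $b(x_m,\cdot)$ is real analytic, or that some member of $\Aabs$ has support $\R^{d'}$. Then the printed version holds. More precisely, for each compact $K$ there is a constant $C$ such that, for all $\lambda>0$,
\[
\limsup_{n\to\infty}\Bigl(\W_p(q_{n,\lambda},\Aabs)^p+\|\bar b_{q_{n,\lambda}}-\Mabs\|_K\Bigr)\le C\lambda .
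\]
\end{enumerate}
\end{proposition}

Part (b) restores finitely many moment constraints by mixing in a small measure, in the manner of Robinson's error bound \cite{Rob75}. Analyticity enters as in the pseudo-Haar condition of Borwein and Lewis \cite{BoLe91}. For absolutely continuous solutions of truncated moment problems, see also \cite{Amb11,diDio24}.

\section{A counterexample to the printed version}\label{sec:example}

\noindent\textbf{Model:} Take $d=d'=1$, $\sigma=1$, any $p>1$, and
\[
b(x,y)=h(y)+\max(x,0)\,y,\qquad h(y)=\operatorname{dist}\bigl(y,\{0\}\cup[1,2]\bigr).
\]
Assumption~\ref{ass}(i) holds with $q_0=0$ and $C_b(x)=1+|x|$. Use any networks that satisfy (iii).

\medskip
\noindent\textbf{Data:} Let $M_0\ge1$, $x_0=0$ and $x_1,\dots,x_{M_0}\le0$. Such data have positive probability when $\pi_0$ is standard Gaussian, because $X$ is then a Brownian motion with constant drift.

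\medskip
\noindent\textbf{Results:} At every observed state, $\bar b_\rho$ equals $u=\int h\,d\rho\ge0$. Expanding \eqref{eq:F} gives
\[
F(\rho)=|x_{M_0}|\,u+\tfrac12M_0\Delta\,u^2 .
\]
Thus $\A$ consists of all laws on $\{0\}\cup[1,2]$, and $\Amin=\{\delta_0\}$. The set $\Aabs$ consists of the absolutely continuous laws on $[1,2]$, so it is nonempty. By Theorem~\ref{thm:main}, the estimators approach $\delta_0$ and their drifts approach $\bar b_{\delta_0}=0$. But every $\rho\in\Aabs$ satisfies
\[
\W_{p'}(\delta_0,\rho)\ge1,\qquad \bar b_\rho(1)=\int y\,\rho(dy)\ge1 .
\]
With $K=\{1\}$, both limits in the printed version are therefore at least $1$. This remains so if every member of $\mathcal P_n$ has a density.

\section{Conclusion}

The convergence of penalized flow estimators follows from the single inequality \eqref{eq:key}. The same inequality shows that a vanishing penalty still selects among the MLEs: it picks those of least moment. These may be singular and far from every MLE with a density, which is why the MLE set has to be taken in $\Pp$.

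As in \cite{SaGa26}, the data are fixed and the optimization is global. The results say nothing about recovery of the true drift as the observation window grows, or about the convergence of a training algorithm.

\begin{thebibliography}{99}

\bibitem{Amb11} C.-G. Ambrozie. A Riesz--Haviland type result for truncated moment problems with solutions in $L^1$. arXiv:1111.6555, 2011.

\bibitem{AnHa20} S. Antholzer and M. Haltmeier. Discretization of learned NETT regularization for solving inverse problems. arXiv:2011.03627, 2020.

\bibitem{Bil99} P. Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem{BoLe91} J. M. Borwein and A. S. Lewis. Duality relationships for entropy-like minimization problems. \emph{SIAM J. Control Optim.}, 29:325--338, 1991.

\bibitem{Cyb89} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

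\bibitem{diDio24} P. J. di Dio. Absolutely continuous representing measures of moment sequences with an emphasis on the regularity of the densities. arXiv:2411.03145, 2024.

\bibitem{EKN89} H. W. Engl, K. Kunisch, and A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. \emph{Inverse Problems}, 5:523--540, 1989.

\bibitem{PavStu08} G. A. Pavliotis and A. M. Stuart. \emph{Multiscale Methods: Averaging and Homogenization}. Springer, 2008.

\bibitem{PRS10} C. P\"oschl, E. Resmerita, and O. Scherzer. Discretization of variational regularization in Banach spaces. \emph{Inverse Problems}, 26:105017, 2010. arXiv:1004.2838.

\bibitem{Rob75} S. M. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control}, 13:271--273, 1975.

\bibitem{SaGa26} A. Saha and A. Ganguly. Learning stochastic multiscale models through normalizing flows. arXiv:2605.09718, 2026.

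\bibitem{SeVo89} T. I. Seidman and C. R. Vogel. Well posedness and convergence of some regularisation methods for non-linear ill posed problems. \emph{Inverse Problems}, 5:227--238, 1989.

\bibitem{YaLiWa22} Y. Yang, Z. Li, and Y. Wang. On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks}, 145:144--154, 2022. arXiv:2101.12353.

\end{thebibliography}

\appendix

\section{Theoretical details and proofs}

\subsection{Approximation by neural pushforwards}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Finitely supported laws are $\W_p$-dense in $\Pp$, because simple random vectors are dense in $L^p$. So it suffices to treat $\rho=\sum_{j=0}^Jw_j\delta_{y_j}$ with all $w_j>0$. Let $Z\sim\rf$. Its first coordinate $Z_1$ has no atoms, so there are $t_1<\dots<t_J$ with $\PP(Z_1\le t_j)=w_0+\dots+w_{j-1}$. The networks
\[
f_s(z)=y_0+\sum_{j=1}^J(y_j-y_{j-1})\,\psi\bigl(s(z_1-t_j)\bigr)
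\]
have a fixed width and are uniformly bounded. As $s\to\infty$, $f_s(Z)$ converges almost surely, and hence in $L^p$, to $y_0+\sum_j(y_j-y_{j-1})\mathbf 1_{\{Z_1>t_j\}}$. This vector has law $\rho$. Thus $\W_p(\rho,\mathcal P_n)=0$ for all large $n$.
\end{proof}

\subsection{Convergence of the penalized estimators}\label{app:main}

We use two textbook facts about probability measures on $\R^{d'}$ \cite[Theorems~5.1 and~6.7]{Bil99}. A tight sequence has a weakly convergent subsequence (Prokhorov). If $\mu_k\to\mu$ weakly, then there are random vectors $Y_k\sim\mu_k$ and $Y\sim\mu$ on one probability space with $Y_k\to Y$ almost surely (Skorokhod).

\begin{lemma}\label{lem:cont}
Let Assumption~\ref{ass}(i) hold. Suppose that $\mu_k\to\mu$ weakly and $\sup_k\m_p(\mu_k)<\infty$.
\begin{enumerate}[label=(\alph*)]
\item We have $\m_p(\mu)\le\liminf_k\m_p(\mu_k)$, $\|\bar b_{\mu_k}-\bar b_\mu\|_K\to0$ for each compact $K$, and $F(\mu_k)\to F(\mu)$.
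\item If also $\m_p(\mu_k)\to\m_p(\mu)$, then $\W_p(\mu_k,\mu)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Y_k\to Y$ as above. Fatou's lemma gives the moment inequality. By Assumption~\ref{ass}(i),
\[
\|\bar b_{\mu_k}-\bar b_\mu\|_K\le\Bigl(\sup_KC_b\Bigr)\,\EE U_k,
\qquad U_k=(1+\|Y_k\|^{q_0}+\|Y\|^{q_0})\,\|Y_k-Y\| .
\]
Now $U_k\to0$ almost surely, and $U_k\le3(1+\|Y_k\|+\|Y\|)^{q_0+1}$ is bounded in $L^{p/(q_0+1)}$. This exponent exceeds $1$, so the $U_k$ are uniformly integrable and $\EE U_k\to0$. Taking $K=\{x_0,\dots,x_{M_0}\}$ gives $F(\mu_k)\to F(\mu)$.

For (b), apply Fatou's lemma to $2^{p-1}(\|Y_k\|^p+\|Y\|^p)-\|Y_k-Y\|^p\ge0$. This gives $2^p\m_p(\mu)\le2^p\m_p(\mu)-\limsup_k\EE\|Y_k-Y\|^p$, so $Y_k\to Y$ in $L^p$.
\end{proof}

Convergence in $\W_p$ implies weak convergence and, by Minkowski's inequality, convergence of $\m_p$. Hence $F$, $\loss_\lambda$ and the map $\mu\mapsto\bar b_\mu$ (in $\|\cdot\|_K$) are $\W_p$-continuous.

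\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\rho\in\A$, choose $\rho_n\in\mathcal P_n$ with $\W_p(\rho_n,\rho)\to0$. By \eqref{eq:est} and continuity,
\[
\limsup_n\loss_\lambda(q_{n,\lambda})\le\lim_n\loss_\lambda(\rho_n)=\lambda\,\m_p(\rho).
\]
Dividing by $\lambda$ and taking the infimum over $\rho\in\A$ proves \eqref{eq:key}.

Suppose that \eqref{eq:main} fails. This includes the case $\Amin=\emptyset$, in which the distance is infinite. Then there are $\varepsilon>0$ and $\lambda_k\to0$ such that, for each $k$, we have $D_K(q_{n,\lambda_k},\Amin)>\varepsilon$ for infinitely many $n$. By \eqref{eq:key}, one of these measures, which we call $\mu_k$, satisfies
\[
\frac{F(\mu_k)}{\lambda_k}+\m_p(\mu_k)\le\m_*+\frac1k .
\]
Hence $F(\mu_k)\to0$, and $(\mu_k)$ is tight by Markov's inequality. Pass to a subsequence with a weak limit $\mu$. Lemma~\ref{lem:cont}(a) gives $\mu\in\A$, and therefore
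\[
\m_*\le\m_p(\mu)\le\liminf_k\m_p(\mu_k)\le\limsup_k\m_p(\mu_k)\le\m_* .
\]
So $\mu\in\Amin$ and the moments converge. Lemma~\ref{lem:cont} now gives $D_K(\mu_k,\mu)\to0$, which contradicts $D_K(\mu_k,\Amin)>\varepsilon$.

Finally, \eqref{eq:SG} follows from $\Amin\subset\A$ and $\W_{p'}\le\W_p$.
\end{proof}

\subsection{Absolutely continuous maximizers}

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
(a) Assume the condition and let $\rho\in\Amin$. Lemma~\ref{lem:cont}(a), applied with an exponent in $(q_0+1,p)$ in place of $p$, gives $\|\bar b_\rho-\Mabs\|_K=0$. The printed version now follows from \eqref{eq:main} and the triangle inequality. Conversely, if $\Amin=\{\rho\}$, then \eqref{eq:main} shows that the first limit in the printed version equals $\W_{p'}(\rho,\Aabs)$.

(b) Fix $\rho_*\in\Aabs$, with full support under the second hypothesis. Define
\[
\Phi(y)=\Bigl(\sqrt{\Delta/2}\;\sigma(x_m)^{-1}\bigl(b(x_m,y)-\bar b_{\rho_*}(x_m)\bigr)\Bigr)_{0\le m<M_0},
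\qquad e(\mu)=\int\Phi\,d\mu .
\]
Expanding \eqref{eq:F} gives $F(\mu)=\|e(\mu)\|^2+\ell\cdot e(\mu)$ for a fixed vector $\ell$. Since $F\ge0$ on the segment from $\rho_*$ to $\mu$ and $e(\rho_*)=0$, we have $\ell\cdot e(\mu)\ge0$. Hence
\begin{equation}\label{eq:quad}
F(\mu)\ge\|e(\mu)\|^2,\qquad \A=\{\mu\in\Pp:e(\mu)=0\}.
\end{equation}

We next correct an arbitrary $\mu\in\Pp$ to an MLE. Consider the symmetric matrix
\[
G=\int\frac{\Phi\Phi^\top}{1+\|\Phi\|}\,d\rho_* .
\]
If $Ga=0$, then $a\cdot\Phi=0$ $\rho_*$-almost everywhere. It follows that $a\cdot\Phi\equiv0$: this function is either real analytic and zero on a set of positive Lebesgue measure, or continuous and zero on a dense set. Thus $e(\mu)\perp\ker G$, and $v=G^+e(\mu)$ solves $Gv=e(\mu)$, where $G^+$ is the pseudoinverse. Put
\[
\eta=\Bigl(\|v\|-\frac{v\cdot\Phi}{1+\|\Phi\|}\Bigr)\rho_*,
\qquad s=\eta(\R^{d'}),
\qquad \mu'=\frac{\mu+\eta}{1+s}.
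\]
Then $0\le\eta\le\kappa\|e(\mu)\|\rho_*$ with $\kappa=2\|G^+\|$, and $\int\Phi\,d\eta=-Gv=-e(\mu)$. So $\mu'\in\A$, which gives
\begin{equation}\label{eq:lower}
\m_*\le\m_p(\mu')\le\m_p(\mu)+\kappa\,\m_p(\rho_*)\,\|e(\mu)\| .
\end{equation}

If $\mu$ is absolutely continuous, then $\mu'\in\Aabs$. Couple $\mu$ and $\mu'$ by $\bigl((\mathrm{id},\mathrm{id})_\#\mu+\mu\otimes\eta\bigr)/(1+s)$. The cost $\|y-y'\|^p+\|b(\cdot,y)-b(\cdot,y')\|_K$ vanishes on the diagonal and is at most a constant times $1+\|y\|^p+\|y'\|^p$. Integrating it against the coupling yields
\begin{equation}\label{eq:err}
\W_p(\mu,\Aabs)^p+\|\bar b_\mu-\Mabs\|_K\le C'\bigl(1+\m_p(\mu)\bigr)\,\|e(\mu)\|,
\end{equation}
with $C'$ independent of $\mu$. Both sides are $\W_p$-continuous, so \eqref{eq:err} extends to all $\mu\in\Pp$.

Now let $e_n=\|e(q_{n,\lambda})\|$. Inserting \eqref{eq:quad} and \eqref{eq:lower} into \eqref{eq:key} gives
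\[
\limsup_n\bigl(e_n^2/\lambda-\kappa\,\m_p(\rho_*)\,e_n\bigr)\le0,
\qquad\text{so}\qquad
\limsup_ne_n\le\kappa\,\m_p(\rho_*)\,\lambda .
\]
Also $\limsup_n\m_p(q_{n,\lambda})\le\m_*$ by \eqref{eq:key}. Taking $\mu=q_{n,\lambda}$ in \eqref{eq:err} gives the stated bound.
\end{proof}

\end{document}
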